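# The Number of Support Points of the Minimum Volume Covering Ellipsoid in Gaussian Kernel Feature Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularised minimum volume covering ellipsoid is a kernel method for novelty detection, and its dual is the D-optimal design problem for a Gaussian process. Its solution is usually described as sparse. We ask how sparse it is for the Gaussian kernel of small width $\sigma$. Covering the unit interval at the resolution of the kernel takes about $1/\sigma$ points. We prove that the ellipsoid rests on $(0.400\ldots+o(1))\,\sigma^{-4/3}$ points, for every fixed value of the regularisation parameter. These points are densest in the middle of the interval and follow a cube-root profile. The covering hypersphere obeys the same law with a constant smaller by the factor $2^{2/3}$. In dimension $d$, both methods need at least a constant times $\sigma^{-4d/3}$ support points on every domain with an interior. The proof combines a quantisation rule for the growth of the point density with a comparison principle for Gaussian quadrature.

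## 1 Introduction

The minimum volume covering ellipsoid (MVCE) of a set is determined by the points that carry weight in its dual problem, which is a D-optimal design problem [16]. We call them *support points*. For a centred ellipsoid in $\mathbb R^n$, at most $n(n+1)/2$ are needed. Dolia, De Bie, Harris, Shawe-Taylor and Titterington [4] introduced a regularised MVCE (RMVCE) that works in kernel-defined feature spaces. They proposed it as an alternative to the minimum volume covering hypersphere (MVCS) [12, 15], and named sparsity among its properties. In infinite dimensions the classical bound gives no information, so it is natural to ask how many support points there are.

Earlier results concern neighbouring questions. Soft margin support vector machines typically use a positive fraction of a noisy sample [14]. Core sets control the size of approximate solutions [10], and bounds on information gain concern the optimal value [6]. Bayesian designs in nonlinear models can need arbitrarily many points [2]. The MVCS dual on an interval also arises in the study of high minima of smooth Gaussian processes, where its support is known to be finite [3]. We know of no earlier result on the growth of the exact support of the RMVCE.

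The closest precedent is in information theory. The optimal input of a Gaussian channel with amplitude bound $A$ is discrete [13]. Mattingly, Transtrum, Abbott and Machta [11] found numerically that it has about $A^{4/3}$ atoms, and Abbott and Machta [1] derived this exponent by a formal expansion around a slowly varying comb of atoms. The rigorous bounds known to us for the channel are of orders $A\sqrt{\log A}$ and $A^2$ [5, 17]. The exponent and the picture of a varying comb are due to [1, 11]. We prove nothing about the channel itself.

Our main result is a $4/3$ law, with its exact constant, for the RMVCE and the MVCS on an interval. Its mechanism is as follows. A comb with spacing $2\pi/\omega$ looks uniform to a standard Gaussian up to an error $e^{-\omega^2/2}$. Optimality turns out to force this error to shrink by a factor $e^{2\pi j}$ over a distance $\omega$, with $j$ an odd integer. The ends of the interval select $j=1$. Thus $\omega^2\,d\omega/dx=2\pi$, and the density of points grows as the cube root of the distance to the boundary.

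We also prove a lower bound of order $\sigma^{-4d/3}$ in every dimension $d$, and transfer the results to large finite training sets.

## 2 The Covering Ellipsoid and its Support Points

Let $X\subset\mathbb R^d$ be compact, and let $\phi_x$ be a feature map for $k(x,z)=\exp(-|x-z|^2/2\sigma^2)$. For a probability measure $\alpha$ on $X$, put $\Sigma=\int\phi_x\phi_x'\,d\alpha(x)$, where a prime on a vector denotes its adjoint. The dual of the hard margin RMVCE with regularisation $\gamma>0$ is

$$\max_\alpha\ \log\det(I+\Sigma/\gamma).\tag{1}$$

For finite $X$ this is problem (3) of [4], up to an additive constant. The ellipsoid is a sublevel set of the Mahalanobis distance $d_\gamma(x)=\phi_x'(\Sigma+\gamma I)^{-1}\phi_x$. Since $k(x,x)=1$, the dual of the MVCS is

$$\min_\alpha\ \iint k(x,z)\,d\alpha(x)\,d\alpha(z).\tag{2}$$

Both objectives are weakly continuous. Because Gaussian convolution is injective, the first is strictly concave and the second strictly convex. Each problem therefore has a unique solution.

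Differentiating towards a point mass gives the usual optimality conditions [9]. A measure solves (1) exactly when $d_\gamma$ attains its maximum over $X$ at every support point. It solves (2) exactly when $\int k(\cdot,z)\,d\alpha(z)$ attains its minimum over $X$ at every support point.

Write $N_E$ and $N_S$ for the numbers of support points in (1) and (2). The parameter $\gamma$ may depend on $\sigma$.

**Theorem 1.** *Let $X\subset\mathbb R^d$ be compact with nonempty interior, and fix $c>0$. There is a constant $C$ such that, whenever $\gamma\ge c\sigma^d$, every point at distance $\delta\ge C\sigma$ from the complement of $X$ lies within $C\sigma^{4/3}\delta^{-1/3}$ of a support point of (1). The same holds for (2). In particular, $N_E$ and $N_S$ are at least a positive constant times $\sigma^{-4d/3}$ as $\sigma\to0$.*

**Theorem 2.** *Let $X=[0,1]$. There is an absolute constant $c_0$ such that, as $\sigma\to0$, uniformly over $\gamma\ge c_0\sigma$,*

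$$N_E\sim\Big(\frac{81}{128\pi^2}\Big)^{1/3}\sigma^{-4/3},\qquad N_S\sim\Big(\frac{81}{512\pi^2}\Big)^{1/3}\sigma^{-4/3}.$$

*In both problems $\alpha$ tends to the uniform distribution, while the support points, counted without weights, have limiting density proportional to $\min(x,1-x)^{1/3}$. The asymptotic lower bound on $N_E$ holds, with the same constant, for $\gamma\ge c\sigma$ and any fixed $c>0$.*

The theorem covers every fixed $\gamma$. For comparison, the effective dimension $\operatorname{trace}\Sigma(\Sigma+\gamma I)^{-1}$ never exceeds $1/\gamma$.

On the cube $[0,1]^d$, the product of the one-dimensional solutions of (2) satisfies the optimality condition. Hence the exponent in Theorem 1 is attained by the MVCS in every dimension. There is no upper bound for general domains: on a disc, uniqueness makes the solution rotation invariant.

**Corollary 1.** *Fix $\sigma$ and $\gamma$. Let finite training sets $X_\ell\subset X$ converge to $X$ in Hausdorff distance, as samples from a distribution with support $X$ almost surely do. For either method, let $N_\ell$ and $N$ count the support points on $X_\ell$ and on $X$. Then $\liminf_\ell N_\ell\ge N$. For $X=[0,1]$ and $\gamma\ge c_0\sigma$, we also have $\limsup_\ell N_\ell\le(2+o(1))N$ as $\sigma\to0$.*

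## 3 Comparison with the Uniform Measure

Let $G_t$ be the centred Gaussian density with covariance $tI$, and let $G=G_1$. We write $\hat\rho(\eta)=\int e^{-i\eta\cdot x}d\rho(x)$.

*Rescaling the ellipsoid.* Take $\sigma/\sqrt2$ as the unit of length, so that $k(x,z)=e^{-|x-z|^2/4}$, and keep the name $X$ for the rescaled set. We use the features $\phi_x(p)=e^{ip\cdot x}$ in $L^2(G_{1/2}(p)\,dp)$. Define

$$T_\rho=(2\pi)^{-d/2}\int\phi_x\phi_x'\,d\rho(x),\qquad\text{so that}\qquad \phi_x'T_\rho\phi_x=G*\rho(x).$$

For Lebesgue measure on $\mathbb R^d$, the operator $T_{dx}$ is multiplication by $2^{d/2}e^{-|p|^2}$. For $s\ge0$, the operator $R_0=(I+sT_{dx})^{-1}$ is therefore multiplication by

$$g(p)=(1+2^{d/2}s\,e^{-p\cdot p})^{-1}.$$

Put $k_0(x-z)=\phi_z'R_0\phi_x$. As $s$ increases, $k_0(0)$ decreases continuously from 1 to 0.

Let $\alpha$ solve (1), and put $R=\gamma(\Sigma+\gamma I)^{-1}$. Choose $s$ so that $k_0(0)=\max_X\phi_x'R\phi_x$. Let $\mu$ be the multiple of $\alpha$ for which $R=(I+sT_\mu)^{-1}$. Set

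$$\nu=\mu-dx,\qquad k_\mu(x,z)=\phi_z'R\phi_x,\qquad V(x)=\frac{k_0(0)-k_\mu(x,x)}s.$$

Optimality and the resolvent identity give

$$V\ge0\ \text{ on }X,\qquad V=0\ \text{ on }\operatorname{supp}\mu,\tag{3}$$

$$V(x)=\phi_x'R_0T_\nu R\phi_x=(2\pi)^{-d/2}\int k_0(x-z)k_\mu(x,z)\,d\nu(z).\tag{4}$$

By Jensen's inequality, $\phi_x'R\phi_x\ge(1+\phi_x'\Sigma\phi_x/\gamma)^{-1}$. The average of $\phi_x'\Sigma\phi_x$ over $X$ is at most $(2\pi)^{d/2}/\operatorname{vol}X$. Hence

$$k_0(0)\ge\Big(1+\frac{(2\pi)^{d/2}}{\gamma\operatorname{vol}X}\Big)^{-1}.$$

The assumption $\gamma\ge c\sigma^d$ thus gives a bound $s\le s_1$, and $s_1\to0$ as $c\to\infty$.

*Rescaling the hypersphere.* For (2), take $\sigma$ as the unit of length and let $\mu$ be the multiple of $\alpha$ with $\min_XG*\mu=1$. Then $V=G*\nu$ satisfies (3). It also satisfies (4), with the features above and $R=R_0=I$. So the MVCS is the case $s=0$ of everything that follows.

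From now on, $c$ and $C$ denote positive constants depending only on $d$ and $s_1$. All $o(1)$ terms are uniform over instances with $s\le s_1$.

**Lemma 1.** *(a) Every unit ball has $\mu$-measure at most $C$. Consequently $\|T_\mu\|\le C$, $R\succeq cI$ and $|V|\le C$.*

*(b) The function $g$ is analytic and bounded for $|\operatorname{Im}p|\le c$. Moreover, $R_0\phi_x=\phi_x+\int\beta(t)\phi_{x-t}\,dt$ with $|\beta(t)|\le Cse^{-c|t|}$.*

*(c) If $d=1$, then $V$ is entire and $|V(x+iy)|\le Ce^{y^2/2}$.*

*Proof.* (a) Let $B$ be a ball of radius $h$ about a support point $x$, and put $m=(2\pi)^{-d/2}\mu(B)$. If $\bar\phi$ is the $\mu$-average of the features over $B$, then $T_\mu\succeq m\bar\phi\bar\phi'$. Thus

$$e^{-h^2/2}\frac{sm}{1+sm}\le1-k_\mu(x,x)=1-k_0(0)\le\frac s{1+s},$$

where the last step is Jensen's inequality. This gives $m\,(e^{-h^2/2}(1+s)-s)\le1$. For $s=0$ the same bound follows from $G*\mu(x)=1$. A small fixed $h$ now gives $m\le2$, and a covering argument gives the bound on unit balls. Schur's test bounds $T_\mu$.

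(b) In a thin enough tube, the denominator of $g$ stays away from zero and $|g(p)-1|\le Cse^{-|\operatorname{Re}p|^2}$. Define $\hat\beta=g-1$ and shift the contour in the inversion formula.

(c) By (b), $|k_0(x+iy)|\le Ce^{y^2/4-c|x|}$. On the real line $|k_\mu|\le1$, and

$$k_\mu(x,z)=k(x,z)-s(2\pi)^{-1/2}\int k(x,t)k_\mu(t,z)\,d\mu(t).$$

This formula extends $k_\mu(\cdot,z)$ to an entire function bounded by $Ce^{y^2/4}$. Insert both bounds in (4). ∎

## 4 A Lower Bound in Every Dimension

Let $\Delta(x)$ be the distance from $x$ to the complement of $X$. For a finite signed measure $\rho$, put $\|\rho\|^2=\int e^{-|\eta|^2/2}|\hat\rho(\eta)|^2d\eta$. We first show that $\mu$ is extremely close to uniform, in this norm, far inside $X$. We translate the point of interest to the origin.

**Lemma 2.** *Let $\Delta=\Delta(0)\ge C$, $a=\Delta^{-1/3}$ and $\chi(x)=\prod_j\operatorname{sech}(ax_j)$. Then $\rho=\chi\nu$ satisfies $\|\rho\|\le e^{-c\Delta^{2/3}}$.*

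*Proof.* Put $w=\varepsilon/a$, with a small constant $\varepsilon$ to be chosen. Define $W>0$ by $W(\eta)^2=e^{-|\eta|^2/2}$ for $|\eta|\le w$, and $W(\eta)^2=e^{w^2/2-w|\eta|}$ otherwise. Then $\log W$ is $w/2$-Lipschitz, and $(1+|\eta|)e^{-|\eta|^2/2}\le CwW(\eta)^2$. Since $|\hat\rho|\le Ca^{-d}$,

$$\|W\hat\rho\|_2^2\le\|\rho\|^2+Ca^{-3d}e^{-w^2/2}.\tag{5}$$

For small $\theta\in\mathbb R^d$, consider the bilinear form

$$B_\theta(\rho_1,\rho_2)=\iint e^{\theta\cdot(x-z)}k_0(x-z)k_\mu(x,z)\,d\rho_1(x)\,d\rho_2(z).$$

With $\Phi_p(\rho)=\int e^{ip\cdot x}\phi_x\,d\rho(x)$, we have

$$B_\theta(\rho_1,\rho_2)=\int(gG_{1/2})(p+i\theta)\ \Phi_p(\rho_2)'R\,\Phi_p(\rho_1)\,dp,$$

$$\|\Phi_p(\rho)\|^2=\int|\hat\rho(p+q)|^2G_{1/2}(q)\,dq.$$

Since $g\ge c$, $R\succeq cI$ and $G_{1/2}*G_{1/2}=G$, it follows that $B_0(\rho,\rho)\ge c\|\rho\|^2$. The shift by $i\theta$ changes $gG_{1/2}$ by at most $C|\theta|(1+|p|)G_{1/2}(p)$. The Cauchy–Schwarz inequality therefore gives

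$$|(B_\theta-B_0)(\rho_1,\rho_2)|\le C|\theta|w\,\|W\hat\rho_1\|_2\|W\hat\rho_2\|_2.\tag{6}$$

Next, multiplication by $\tanh(ax_j)$ is uniformly bounded in the norm $\|W\hat\rho\|_2$. It is bounded on $L^2$, so it suffices to bound its commutator with the Fourier multiplier $W$. The one-dimensional Fourier transform of $\tanh(ax)$ is the principal value of $-i\pi/(a\sinh(\pi\zeta/2a))$. By Young's inequality, the commutator applied to $\rho$ has $L^2$ norm at most $C\|W\hat\rho\|_2$ times

$$\int\frac{e^{w|\zeta|/2}-1}{a\sinh(\pi|\zeta|/2a)}\,d\zeta,$$

and this integral is bounded when $aw\le1$.

The addition formula for $\cosh$ gives

$$\frac{\chi(x)}{\chi(z)}=\sum_{\theta\in\{-a,a\}^d}p_\theta(x)e^{\theta\cdot(x-z)},\qquad p_\theta(x)=\prod_j\frac{1-\tanh(\theta_jx_j)}2,$$

where $\sum_\theta p_\theta=1$. Hence, by (4) and (6),

$$(2\pi)^{d/2}\int\chi^2V\,d\nu=\sum_\theta B_\theta(p_\theta\rho,\rho)\ge c\|\rho\|^2-C\varepsilon\|W\hat\rho\|_2^2.$$

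On the other hand, (3) gives

$$\int\chi^2V\,d\nu=-\int\chi^2V\,dx\le C\int_{|x|\ge\Delta}\chi^2dx\le Ca^{-d}e^{-a\Delta}.$$

Choose $\varepsilon$ small and use (5). Both $a\Delta$ and $w^2$ are constant multiples of $\Delta^{2/3}$, so the lemma follows. ∎

Since $|G*\rho|\le C\|\rho\|$ and $\chi\to1$, the lemma and the mass bound imply that

$$\nu,\ \text{recentred at }x,\ \text{tends vaguely to }0\text{ as }\Delta(x)\to\infty.\tag{7}$$

*Proof of Theorem 1.* Take a real $q\ne0$ whose Fourier transform is smooth and compactly supported in $\{|\eta|<1/2\}$. Choose $\lambda$ so that

$$\psi(x)=(\lambda^2-|x|^2)\,q(x)^2\quad\text{has}\quad\int\psi>0.\tag{8}$$

Put $\psi_u(x)=u^d\psi(ux)$, where $u^2=c\Delta^{2/3}$ with $c$ as in Lemma 2. Its spectrum lies in $\{|\eta|<u\}$, so

$$\Big|\int\psi_u\,d\rho\Big|\le Cu^{d/2}e^{u^2/4}\|\rho\|\to0\qquad(\Delta\to\infty).$$

Also $\int\psi_u\chi\,dx\to\int\psi$. Thus $\int\psi_u\chi\,d\mu>0$ for large $\Delta$. As $\psi_u\le0$ outside the ball of radius $\lambda/u$, that ball meets the support. Returning to the original units gives the theorem. ∎

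## 5 The Local Frequency on an Interval

From here on $X=[0,\Lambda]$. For Theorem 2, $\Lambda=\sqrt2/\sigma$ for the ellipsoid and $\Lambda=1/\sigma$ for the hypersphere. By uniqueness, $\mu$ is symmetric about $\Lambda/2$.

*Linearisation.* Let $U=(2\pi)^{-1/2}k_0^2*\nu$. Substituting $R=R_0-sRT_\nu R_0$ in (4) gives

$$0\le U(x)-V(x)\le s\|T_\nu R_0\phi_x\|^2.\tag{9}$$

The Fourier transform of $(2\pi)^{-1/2}k_0^2$ is $e^{-\eta^2/2}(1+\hat\kappa(\eta))$, where

$$1+\hat\kappa(\eta)=\mathbb E\,g\big((\eta+Z)/2\big)\,g\big((\eta-Z)/2\big),\qquad Z\sim N(0,1).$$

In a fixed strip, $\hat\kappa$ is analytic and $|\hat\kappa(\eta)|\le Cse^{-c(\operatorname{Re}\eta)^2}$. On the real line $1+\hat\kappa\ge c$, so $1/(1+\hat\kappa)-1$ has the same properties in a thinner strip. Consequently

$$U=G*\tilde\nu,\qquad\tilde\nu=\mu-(1-r)\,dx,\qquad r=\kappa*\nu,\qquad G*\nu=U+\kappa_1*U,\tag{10}$$

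where $\kappa$, its derivative and $\kappa_1$ are bounded by $Cse^{-c|x|}$.

In particular, $r$, $r'$ and $V-G*\nu$ are $O(s)$ on the real line. The functions $U$ and $G*\nu$ obey the bound of Lemma 1(c). By (7), $U(x)$ and $r(x)$ tend to zero as $\Delta(x)\to\infty$. At distance $C$ or more from $X$ we have $V\le U\le-c$. So $V$ is not identically zero, and $\mu$ has finite support.

*The local frequency.* Let $\omega(x)$ be the largest $w\ge1$ such that

$$\int_{x-w}^{x+w}|U|\le we^{-w^2/2},\tag{11}$$

and put $\omega(x)=1$ if there is none. The left side increases with $w$ and the right side decreases. Hence $\omega$ is 1-Lipschitz, and equality holds at $w=\omega(x)$ when $\omega(x)>1$. The preceding remarks show that

$$\omega(x)\le C+\Delta(x),\qquad \omega(x)\to\infty\ \text{ as }\ \Delta(x)\to\infty.\tag{12}$$

**Lemma 3.** *Suppose $\omega(x)\ge w$ for $|x-x_0|\le2w^{5/2}$, and put $E=e^{-w^2/2}$. As $w\to\infty$, the following hold uniformly for $|x-x_0|\le w^{5/2}$ and $|y|\le w$.*

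*(a) $|U(x)|+|U''(x)|\le E^{1-o(1)}$ and $U(x)-V(x)\le E^{4/3-o(1)}$.*

*(b) $|G*\nu(x+iy)|+|V(x+iy)|\le E^{1-o(1)}e^{w|y|}$.*

*(c) There is a support point within $(\pi+o(1))/w$ of $x_0$.*

*Proof.* Each derivative of $U$ is bounded. Taylor's formula and (11) give, for any fixed $n>j$ and $h\le1$,

$$h^j|U^{(j)}(x)|\le C_n(wE/h+h^n).$$

Taking $h=E^{1/(n+1)}$ with $n$ large proves the first part of (a).

In each step below we shorten the interval by $w^{9/4}$ at both ends, which makes the tails of all kernels negligible. By (10), $|G*\nu|\le E^{1-o(1)}$. Apply the three-lines theorem to $e^{-z^2/w^2}(G*\nu)(x+z)$. Its modulus is at most $E^{1-o(1)}$ on the real line and at most $C/E$ on the lines $\operatorname{Im}z=\pm w$. This proves (b) for $G*\nu$.

Using this bound for $|y|\le w$, and the bound $Ce^{y^2/2}$ otherwise, we get

$$|G_{2/3}*\nu(x)|=\big|\mathbb E\,(G*\nu)(x+iZ/\sqrt3)\big|\le E^{2/3-o(1)}.$$

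Writing $k(y,z)=\pi^{-1/2}\int e^{-(y-t)^2/2-(z-t)^2/2}dt$ and completing squares shows that

$$\|T_\nu\phi_x\|^2=\text{const}\cdot\int e^{-3t^2/4}\,(G_{2/3}*\nu)(x+t)^2\,dt.$$

Lemma 1(b) and (9) now give the rest of (a). The three-lines argument then gives (b) for $V$.

For (c), any $\lambda>\pi$ is possible in (8). Indeed, the infimum of $\int x^2q^2/\int q^2$ is the first Dirichlet eigenvalue of $(-1/2,1/2)$, which is $\pi^2$. Take $x_0=0$. By (b), for $|y|\le w$,

$$\Big|\int G(z)e^{iyz}d\nu(z)\Big|=e^{-y^2/2}|G*\nu(iy)|\le e^{-(w-|y|)^2/2+o(w^2)}.$$

The spectrum of $\psi$ is a compact subset of $(-1,1)$, so $\int\psi_wG\,d\nu\to0$. Hence $\int\psi_wG\,d\mu\to G(0)\int\psi>0$, and the support meets $(-\lambda/w,\lambda/w)$. ∎

*Quantisation of the slope.* Put $f=\omega^3/3$. Call $x_0$ an *$M$-contact point* if

$$f(x)\ge f(x_0)-M|x-x_0|\quad\text{for all }x\in\mathbb R.$$

For any $x$, every minimiser of $y\mapsto f(y)+M|x-y|$ is an $M$-contact point. The next lemma describes $U$ and $f$ near such a point.

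**Lemma 4.** *Fix $0<M\le5\pi$. Consider a sequence of instances and $M$-contact points $x_0$ with $\omega=\omega(x_0)\to\infty$, and put $E=e^{-\omega^2/2}$. Then $M\ge2\pi$. Along a subsequence, the measures $E^{-1}|U(x_0+\omega\xi)|\,d\xi$ converge vaguely to a nonzero measure with density*

$$v(\xi)=v_{-1}e^{-2\pi\xi}+v_0+v_1e^{2\pi\xi}.$$

*Along this subsequence, locally uniformly in $\xi$,*

$$\frac{f(x_0+\omega\xi)-f(x_0)}{\omega}\to h(\xi),\qquad |h'|\le3\pi,\qquad |h(\xi)|\le2\pi|\xi|+1.\tag{13}$$

*Proof.* Take $x_0=0$, and call the measures in the statement $m_\omega$. They satisfy $m_\omega([-1,1])=1$.

*Compactness.* If $3M|\xi|/\omega^2\le7/8$, then (11) holds at $x=\omega\xi$ with $w=\omega(1-3M|\xi|/\omega^2)^{1/3}\ge\omega/2$. Thus

$$m_\omega([\xi-\tfrac12,\xi+\tfrac12])\le e^{(\omega^2-w^2)/2}\le e^{3M|\xi|/2}.$$

For other $\xi$, this mass is at most $C/E\le Ce^{2M|\xi|}$. So a subsequence converges to a measure $m\ne0$, and integrals of Gaussians converge too. For fixed $\xi$ we have $(\omega^2-w^2)/2\to M|\xi|$, whence

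$$m((\xi-\tfrac12,\xi+\tfrac12))\le e^{M|\xi|}.\tag{14}$$

Lemma 3 applies with $w=(1-o(1))\omega$. By (12), the region $|x|\le\omega^{5/2}$ lies far inside $X$, so $U\ge V\ge0$ and $r=o(1)$ there. At a support point with $|x|\le\omega^{5/2}/2$, (3) and Lemma 3(a) give $U\le E^{4/3-o(1)}$. Nonnegativity and Taylor's formula with step $E^{1/6}$ then give

$$|U|+|U'|\le E^{7/6-o(1)}\quad\text{at these support points.}\tag{15}$$

Fix $t\in\mathbb R$. Constants in the next two steps may depend on $t$. Let $b(x)=e^{-(x/\omega-t)^2}$, $B=G*b$ and $F=bU$. The function $B$ is an entire Gaussian, and $B(\omega z)\to e^{-(z-t)^2}$. We evaluate in two ways the integral

$$J=\frac1{\omega E}\int\Big(F(x)-\frac i\omega F'(x)\Big)B(x+i\omega)\,d\tilde\nu(x).$$

*First evaluation.* The contribution of $\mu$ tends to zero by (15), since the Gaussian factors are $O(e^{-c\omega^3})$ for $|x|>\omega^{5/2}/2$. In the contribution of $-(1-r)\,dx$, integration by parts shows that the term containing $F'$ is $O(1/\omega)$. Therefore

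$$J\to-\int e^{-(\xi-t)^2-(\xi-t+i)^2}dm(\xi)=-e^{1/2}H(t-i/2),\tag{16}$$

where $H(z)=\int e^{-2(\xi-z)^2}dm(\xi)$ is entire.

*Second evaluation.* Define $S(y,\eta)=\int B(x-iy)e^{-i\eta x}d\tilde\nu(x)$. From $U=G*\tilde\nu$ and a contour shift,

$$\int b(x+i\eta-iy)\,U(x)\,e^{-i\eta x}dx=e^{-\eta^2/2}S(y,\eta).\tag{17}$$

The bounds on $m_\omega$ and (17) give $|S(y,\eta)|\le C\omega Ee^{\eta^2/2}$ for $|y|,|\eta|\le\omega$. The mass bound on $\tilde\nu$ gives $|S(y,\eta)|\le C\omega e^{y^2/\omega^2}$ everywhere, and $|\partial_yS|\le C$ for $|y|\le2\omega$.

By (17), $\hat F(\eta)=e^{-\eta^2/2}S(\eta,\eta)$. Fourier inversion yields

$$J=\frac1{2\pi}\int\Big(1+\frac\eta\omega\Big)\,\frac{e^{-\eta^2/2}\,S(\eta,\eta)\,\overline{S(\omega,\eta)}}{\omega E}\,d\eta.$$

Use the first bound on $S$ for $|\eta|\le\omega$ and the second for $|\eta|>\omega$. The large fraction then has modulus at most $C\omega\exp(-\omega\,\big||\eta|-\omega\big|/4)$. For a fixed $T$, split the integral into three parts.

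- The frequencies farther than $T/\omega$ from both $\omega$ and $-\omega$ contribute $O(e^{-T/5})$.
- Those within $T/\omega$ of $-\omega$ contribute $o(1)$, because of the factor $1+\eta/\omega$.
- Within $T/\omega$ of $\omega$, replacing $S(\eta,\eta)$ by $S(\omega,\eta)$ changes the integral by $o(1)$ and makes the integrand nonnegative.

Letting $T\to\infty$, we see that the limit of $J$ is real and nonnegative. By (16),

$$H(t)>0\quad\text{and}\quad H(t-i/2)\in(-\infty,0]\qquad\text{for every real }t.\tag{18}$$

*Conclusion.* The function $H$ is real on two horizontal lines at distance $1/2$. By reflection it has period $i$. By (14), it is $O(e^{M|\operatorname{Re}z|})$ on a period strip, so

$$H(z)=\sum_{2\pi|j|\le M}a_je^{2\pi jz}$$

with real $a_j$. A constant function contradicts (18), so $M\ge2\pi$. As $M\le5\pi$, only $|j|\le2$ can occur. Letting $t\to\pm\infty$ in (18) shows that $a_{\pm2}$ are both nonnegative and nonpositive, so they vanish. Gaussian convolution is injective on measures of exponential growth, and hence $m$ has a density $v$ of the stated form.

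Now put $x=\omega\xi$ and $w=\omega+u/\omega$ in (11), and divide by $\omega E$. The two sides converge locally uniformly to $\int_{\xi-1}^{\xi+1}v$ and $e^{-u}$. This proves the convergence in (13), with $h(0)=0$ and

$$e^{-h(\xi)}=\int_{\xi-1}^{\xi+1}v=Q(\xi)+2v_0,\qquad Q(\xi)=\frac{\sinh2\pi}{\pi}\big(v_{-1}e^{-2\pi\xi}+v_1e^{2\pi\xi}\big).$$

Since $v\ge0$, we have $v_{\pm1}\ge0$ and $2v_0\ge-Q/10$ everywhere. If $v_0\ge0$, then $|h'|\le2\pi$. Otherwise $0.9\,Q\le e^{-h}\le Q$, and $|Q'|\le2\pi Q$. The bounds in (13) follow in both cases. ∎

## 6 The Boundary Layer

Lemma 4 would be of no use for an upper bound if $f$ left the boundary too steeply to have $5\pi$-contact points. We exclude this by comparing with an explicit comb. The comparison is a form of the classical Chebyshev–Markov theory of quadrature, and we use two published results.

*Rule of signs* [7]. Let $\zeta\ne0$ be a signed measure with uniformly bounded variation on unit intervals. The number of real zeros of $G*\zeta$, counted with multiplicity, is at most the number of sign changes of $\zeta$.

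*Existence of Gaussian quadrature* [8, Chapter II]. Given a Chebyshev system of $2n$ continuous functions on a compact interval, and a finite positive measure with infinite support, there is a positive measure with exactly $n$ atoms and the same $2n$ integrals.

Let $\mathbf y=(y_1\le\dots\le y_{2n})$. Call a positive measure $\zeta$, with uniformly bounded mass on unit intervals, *exact for* $\mathbf y$ if $G*(\zeta-dx)$ vanishes at the $y_j$ with their multiplicities.

**Lemma 5.** *There is a unique measure with $n$ atoms that is exact for $\mathbf y$. Its atoms $z_1(\mathbf y)<\dots<z_n(\mathbf y)$ are nondecreasing in each $y_j$. Any other exact measure charges each of the $n+1$ open intervals into which these atoms divide the line.*

*Proof.* Exactness prescribes the integrals of the functions $G(\cdot-y_j)$, and of their derivatives at repeated points. These $2n$ functions form a Chebyshev system. By Carathéodory's theorem, Lebesgue measure outside $[-1,1]$ can be replaced by finitely many atoms without changing the integrals. This gives existence.

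The difference between any other exact measure and this one has at least $2n$ sign changes, and its negative part is carried by $n$ atoms. This proves the last assertion and uniqueness.

For monotonicity, let $\zeta_a$ and $\zeta_b$ be the $n$-atom measures for the multisets $Y\cup\{a\}$ and $Y\cup\{b\}$, where $a<b$. Put $P(x)=\prod_{y\in Y}(x-y)$. By the rule of signs, $G*(\zeta_a-dx)$ has only its prescribed zeros. It is negative at infinity, so it has the sign of $-(x-a)P(x)$. The same holds for $b$.

Hence $G*(\zeta_a-\zeta_b)$ has the sign of $-P$ on $(a,b)$. It vanishes on $Y$, and $\zeta_a-\zeta_b$ has at most $2n$ atoms. So these atoms alternate in sign and there are no further zeros. The convolution therefore has the sign of $-P$ everywhere, and is positive near $-\infty$. The leftmost atom thus belongs to $\zeta_a$, and the interlacing proves the claim. ∎

**Lemma 6.** *For every $D_0$ there are $s_0>0$ and $D_1$ such that, if $s\le s_0$ and $\Lambda\ge2D_1$, the interval $[D_0,D_1]$ contains a $5\pi$-contact point.*

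*Proof.* Otherwise there are instances with $s\to0$ and $\Lambda\to\infty$ that have no such point in $[D_0,D_1]$, where $D_1\to\infty$.

*The limiting problem.* For bounded $x$, (12) shows that the minimisers of $f(y)+5\pi|x-y|$ stay bounded. They must therefore eventually lie to the left of $D_0$. This gives $f(x)\ge5\pi(x-D_0)$.

Pass to a vague limit $\mu_\infty$. Then $V$ converges locally uniformly to $V_\infty=G*(\mu_\infty-dx)$. This function is nonnegative on $[0,\infty)$ and vanishes at all limits of support points. It is entire and tends to $-1$ at $-\infty$. List its zeros in $[0,\infty)$ as $x_1<x_2<\cdots$. They carry $\mu_\infty$, and all but possibly the first are multiple. Put

$$y_1=x_1,\qquad y_{2i-2}=y_{2i-1}=x_i\quad(i\ge2).$$

Lemma 3(c) and the lower bound on $f$ show that, as $x\to\infty$,

$$\#\{j:y_j\le x\}\ge\frac{1-o(1)}\pi\int_0^x(15\pi t)^{1/3}dt.\tag{19}$$

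The measure $\mu_\infty$ is exact for $\mathbf y=(y_1,\dots,y_{2n})$ for every $n$. Lemma 5 gives

$$x_i\le z_i(\mathbf y)\qquad(i\le n).\tag{20}$$

*An explicit comb.* Choose a positive trigonometric polynomial $\Omega$, symmetric about 2, such that

$$\Omega^2\Omega'>3\pi\ \text{ on }[0,1],\qquad \int_0^u\Omega<\int_0^u(15\pi t)^{1/3}dt\ \text{ for }1\le u\le4.\tag{21}$$

To obtain one, start with $(12\pi(u+\varepsilon))^{1/3}$ on $[0,1]$, with $\varepsilon$ small. Extend it to a smooth positive function of period 6 that is symmetric about 2 and smaller than $(15\pi)^{1/3}$. Then approximate in $C^1$.

For large $L$, let $\Theta(x)=L^{4/3}\int_2^{x/L}\Omega$. Let $\zeta$ put mass $2\pi/\Theta'(z)$ at each $z$ with $\Theta(z)\in2\pi\mathbb Z$. By Poisson summation, $\zeta=\sum_{m\in\mathbb Z}e^{im\Theta}dx$. Fix $x$ and put $w=\Theta'(x)$, which is of order $L^{1/3}$. A contour shift gives

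$$G*e^{im\Theta}(x)=e^{w^2/2}\int G(u)\,e^{-iwu}\,e^{im\Theta(x+u+iw)}du.$$

For $|\operatorname{Im}z|\le L$ we have $\Theta''(z)=O(L^{-2/3})$ and $\Theta'''(z)=O(L^{-5/3})$. Thus $\operatorname{Im}\Theta(x+u+iw)\ge cw^2$ for all real $u$. The range $|u|>3w$ therefore contributes $O(e^{-4w^2})$ in total over $m\ge1$. For $|u|\le3w$,

$$i\Theta(x+u+iw)=i\Theta(x)+iwu-w^2-\tfrac i2w^2\Theta''(x)+O\big((1+|u|)L^{-1/3}\big).$$

The terms with $m\ge2$ sum to $O(e^{-3w^2/2})$. Uniformly in $x$, we obtain

$$G*(\zeta-dx)(x)=2e^{-w^2/2}\big(\cos\vartheta(x)+o(1)\big),\qquad\vartheta(x)=\Theta(x)-\tfrac12(\Omega^2\Omega')(x/L).$$

The function $\vartheta$ is increasing and odd about $2L$. Let $n$ be the largest odd integer with $n\pi\le-\vartheta(0)$. We can choose zeros $y_1^*<\dots<y_{2n}^*$ of $G*(\zeta-dx)$ in $[0,4L]$, symmetric about $2L$, such that

$$\vartheta(y_j^*)=(j-n-\tfrac12)\pi+o(1),\qquad y_1^*=o(1).\tag{22}$$

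Write $z_i^*=z_i(\mathbf y^*)$. By symmetry and uniqueness, the middle atom is $2L$. By Lemma 5, $\zeta$ has an atom strictly between any two consecutive $z_i^*$. Counting from the middle gives

$$\Theta(z_i^*)\le(2i-n-1)\pi\qquad\text{for }i\le(n+1)/2.\tag{23}$$

*Sliding the comb.* Let $\tau=\max_{j\le2n}(y_j-y_j^*)$. Taking $j=1$ shows that $\tau\ge-o(1)$. By (22),

$$j=\pi^{-1}L^{4/3}\int_0^{y_j^*/L}\Omega+O(1).$$

Comparing this with (19) and (21), we get $y_j\le y_j^*-1$ whenever $y_j^*\ge L$ and $L$ is large. So the maximum defining $\tau$ is attained at an index $j$ with $y_j^*<L$.

For this index, $y_j=x_i$ with $j\ge2i-2$ and $i\le(n+1)/2$. The first inequality in (21), together with (22) and (23), gives

$$\Theta(y_j^*)>(2i-n-\tfrac52)\pi+\tfrac32\pi\ge\Theta(z_i^*).$$

Hence $z_i^*<y_j^*$. But $\mathbf y\le\mathbf y^*+\tau$ in every coordinate. By (20), monotonicity and translation invariance,

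$$x_i\le z_i(\mathbf y)\le z_i^*+\tau<y_j^*+\tau=x_i,$$

which is a contradiction. ∎

## 7 Counting the Support Points

We now prove Theorem 2 in the rescaled units. The number to be reached is

$$N_*=\frac1{2\pi}\int_0^\Lambda(6\pi\Delta(x))^{1/3}dx=\frac3{4\pi}(6\pi)^{1/3}\Big(\frac\Lambda2\Big)^{4/3}.$$

*The lower bound.* Let $s_1$ be arbitrary and fix $M<2\pi$. By Lemma 4, $\omega$ is uniformly bounded at $M$-contact points. By (12), these points satisfy $\Delta\le D$ for some $D=D(M)$. Considering a minimiser of $f(y)+M|x-y|$, we get $f(x)\ge M(\Delta(x)-D)$. Thus

$$\omega(x)\ge(1-o(1))(6\pi\Delta(x))^{1/3}\qquad\text{as }\Delta(x)\to\infty.\tag{24}$$

By Lemma 3(c), the gaps between support points near $x$ are at most $(2\pi+o(1))(6\pi\Delta(x))^{-1/3}$. Every interval $K\subset X$ therefore contains at least

$$\frac1{2\pi}\int_K(6\pi\Delta(x))^{1/3}dx-o(\Lambda^{4/3})\tag{25}$$

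support points.

*The upper bound on the frequency.* Now take $s_1=1$. By (12) and (13), we can choose $D_0$ so that every $5\pi$-contact point with $\Delta(x_0)\ge D_0$ satisfies

$$f(x_0\pm\omega(x_0))<f(x_0)+5\pi\omega(x_0).\tag{26}$$

Take $s_0\le1$ and $D_1$ from Lemma 6. Choose $c_0$ so that $\gamma\ge c_0\sigma$ implies $s\le s_0$. For large $\Lambda$ there is then a $5\pi$-contact point $p\in[D_0,D_1]$, and by symmetry $\Lambda-p$ is another.

Let $x\in[p,\Lambda-p]$. Because both endpoints are contact points, $f(y)+5\pi|x-y|$ has a minimiser $x_0$ in this interval. Minimality gives

$$f(y)\ge f(x_0)+5\pi|y-x_0|\quad\text{for all }y\text{ between }x_0\text{ and }x.$$

By (26), $|x-x_0|<\omega(x_0)$, so $\omega(x)\le2\omega(x_0)$. If $\Delta(x)\to\infty$, then $\omega(x_0)\to\infty$, and the bound $|h'|\le3\pi$ forces $|x-x_0|=o(\omega(x_0))$. By (13) again, $\omega(x)=\omega(x_0)+o(1/\omega(x_0))$.

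It follows that the limits in Lemma 4 hold, along subsequences, around *all* points with $\Delta(x)\to\infty$. Lemma 3 also applies around these points, with $w=(1-o(1))\omega(x)$.

Fix $T$. Once $\Delta(x)$ is large, (13) gives

$$f(x+t)\le f(x)+2\pi t+2\omega(x)\qquad\text{for }0\le t\le T\omega(x).$$

Start at a large fixed point, where $f$ is bounded by (12), and advance towards $\Lambda/2$ in steps of length $T\omega(x)$. On each full step, $f$ has average slope at most $2\pi+2/T$. Since $T$ is arbitrary, symmetry and (24) yield

$$\omega(x)\sim(6\pi\Delta(x))^{1/3}\qquad\text{as }\Delta(x)\to\infty.\tag{27}$$

*The upper bound on the support.* Fix a small $\varepsilon>0$. Write $\omega=\omega(x)$ and $E=e^{-\omega^2/2}$, and let $\Delta(x)\to\infty$. Every limiting density $v$ is positive almost everywhere. Together with Lemma 3(a), this gives a point $x_1$ within $\varepsilon\omega$ of $x$ at which $V(x_1)\ge E^{1+o(1)}$.

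Apply Jensen's formula on the disc of radius $(1-\varepsilon)\omega$ about $x_1$, using Lemma 3(b) on its boundary. The mean of $|\sin|$ is $2/\pi$, so

$$\sum_z\log_+\frac{1-\varepsilon}{\varepsilon+|z-x|/\omega(x)}\le\Big(\frac2\pi+o(1)\Big)\omega(x)^2.$$

Here $z$ runs over the real zeros of $V$, with multiplicity.

Divide by $\omega(x)$ and integrate over $\{\Delta(x)\ge D\}$. By (27), each zero with $\Delta(z)\ge2D$ contributes at least

$$\int\log_+\frac{1-\varepsilon}{\varepsilon+|u|}\,du-o(1)\qquad(D\to\infty),$$

and this integral tends to 2 as $\varepsilon\to0$.

The zeros in $X$ with $\Delta(z)<2D$ number $O(D^2)$. This follows from Lemma 1(c) and Jensen's formula about a nearby point outside $X$ where $V\le-c$.

Let $\Lambda\to\infty$, then $D\to\infty$, then $\varepsilon\to0$. The number $Z_V$ of zeros of $V$ in $X$, counted with multiplicity, satisfies

$$Z_V\le\frac{1+o(1)}\pi\int_0^\Lambda\omega(x)\,dx=(2+o(1))N_*.\tag{28}$$

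By (3), every interior support point is a zero of multiplicity at least two. With (25), this shows that the number of support points is $(1+o(1))N_*$. Substituting $\Lambda=\sqrt2/\sigma$ and $\Lambda=1/\sigma$ gives the two constants of Theorem 2.

Since the total count matches (25), that bound is asymptotically an equality on every subinterval. This gives the cube-root profile. Finally, (7) and Lemma 1(a) show that $\alpha$ tends to the uniform distribution. Theorem 2 is proved. ∎

*Proof of Corollary 1.* Every probability measure on $X$ is a weak limit of measures on $X_\ell$. By continuity and uniqueness, the optimal measures on $X_\ell$ converge weakly to $\alpha$. This gives $\liminf_\ell N_\ell\ge N$.

On the interval, the entire functions $\max_{X_\ell}d_\gamma-d_\gamma$ of the finite problems converge, locally uniformly in $\mathbb C$, to a positive multiple of $V$. The same holds for the corresponding functions in (2). Each vanishes at the support points of its problem. Hurwitz's theorem gives $\limsup_\ell N_\ell\le Z_V$, and (28) applies. ∎

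## 8 Conclusions

We have determined the sparsity of the Gaussian kernel RMVCE on an interval. The number of support points stays bounded as the sample grows, but it exceeds the resolution scale $1/\sigma$ by a factor of order $\sigma^{-1/3}$. To leading order it does not depend on $\gamma$ once $\gamma\ge c_0\sigma$, and replacing the hypersphere by the ellipsoid multiplies it by $2^{2/3}$. In dimension $d$, at least a constant times $\sigma^{-4d/3}$ points are needed.

These results concern exact solutions; approximate ones can be much sparser. The constant $c_0$ comes from a compactness argument and is not explicit. For smaller fixed ratios $\gamma/\sigma$, and for the ellipsoid on a cube of dimension two or more, we have proved only the lower bound.

## References

1. Abbott, M.C., Machta, B.B. A Scaling Law from Discrete to Continuous Solutions of Channel Capacity Problems in the Low-Noise Limit, Journal of Statistical Physics **176**:214–227, 2019.
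2. Braess, D., Dette, H. On the Number of Support Points of Maximin and Bayesian Optimal Designs, Annals of Statistics **35**(2):772–792, 2007.
3. Chakrabarty, A., Samorodnitsky, G. Asymptotic Behaviour of High Gaussian Minima, Stochastic Processes and their Applications **128**(7):2297–2324, 2018.
4. Dolia, A.N., De Bie, T., Harris, C.J., Shawe-Taylor, J., Titterington, D.M. The Minimum Volume Covering Ellipsoid Estimation in Kernel-Defined Feature Spaces, Proc. of the European Conference on Machine Learning (ECML), 2006.
5. Dytso, A., Yagli, S., Poor, H.V., Shamai, S. The Capacity Achieving Distribution for the Amplitude Constrained Additive Gaussian Channel: An Upper Bound on the Number of Mass Points, IEEE Transactions on Information Theory **66**(4):2006–2022, 2020.
6. Janz, D., Akhavan, A., Tsybakov, A.B. Maximum Effective Dimension and Information Gain, arXiv:2608.24450, 2026.
7. Karlin, S. *Total Positivity*, Vol. I. Stanford University Press, 1968.
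8. Karlin, S., Studden, W.J. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.
9. Kiefer, J., Wolfowitz, J. The Equivalence of Two Extremum Problems, Canadian Journal of Mathematics **12**:363–366, 1960.
10. Kumar, P., Yıldırım, E.A. Minimum-Volume Enclosing Ellipsoids and Core Sets, Journal of Optimization Theory and Applications **126**(1):1–21, 2005.
11. Mattingly, H.H., Transtrum, M.K., Abbott, M.C., Machta, B.B. Maximizing the Information Learned from Finite Data Selects a Simple Model, Proceedings of the National Academy of Sciences **115**(8):1760–1765, 2018.
12. Schölkopf, B., Platt, J.C., Shawe-Taylor, J., Smola, A.J., Williamson, R.C. Estimating the Support of a High-Dimensional Distribution, Neural Computation **13**(7):1443–1471, 2001.
13. Smith, J.G. The Information Capacity of Amplitude- and Variance-Constrained Scalar Gaussian Channels, Information and Control **18**(3):203–219, 1971.
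14. Steinwart, I. Sparseness of Support Vector Machines, Journal of Machine Learning Research **4**:1071–1105, 2003.
15. Tax, D.M.J., Duin, R.P.W. Support Vector Data Description, Machine Learning **54**:45–66, 2004.
16. Titterington, D.M. Optimal Design: Some Geometrical Aspects of D-Optimality, Biometrika **62**(2):313–320, 1975.
17. Wang, H., Barletta, L., Dytso, A. An Improved Lower Bound on Cardinality of Support of the Amplitude-Constrained AWGN Channel, arXiv preprint, 2025.
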